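# Tight Bounds on the Size of Backtrack-Free Majority-Closed Constraint Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm DPC\* of Kong, Li and Sioutis turns a consistent majority-closed binary network with $m$ constraints into an equivalent backtrack-free network with $O(m^2)$ constraints. This paper determines how much smaller such a network can be when it must keep the same variables and solutions, but may use any static variable ordering and constraints of any arity. For every fixed domain size $d\ge3$, the worst-case size is $\Theta(m^2/\log^2m)$. The lower bound is unconditional and holds already for connected row-convex constraints on three values. For two values, linear size suffices.

We then classify the complete majority-closed languages with constants on a finite domain, for networks whose variables may be tuples of at most $k$ variables of the language, with $k\ge2$ fixed. The worst-case size is $\Theta(m^2/\log^2m)$ or $\Theta(m^{2r/(r+1)})$ for an integer $r\ge1$, and one invariant of the language tells which. Every exponent $2r/(r+1)$ also occurs without tuples. Finally, computing a binary backtrack-free network is as hard as triangle detection, even for a fixed language on eight values.

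## 1 Introduction

A constraint network describes its solutions only implicitly, and a search that assigns one variable at a time may run into dead ends. A classical remedy is to add implied constraints until the network is *backtrack-free* along some variable ordering [8, 10]. Every solution can then be generated by checking each new value against earlier ones. The added constraints must be stored, and they are checked whenever a solution is generated, so their number matters.

Kong, Li and Sioutis [14] showed that one pass of variable elimination suffices when the constraints are binary and closed under a *majority* operation. This covers the *connected row-convex* (CRC) constraints [9]. Their algorithm DPC\* is a variant of directional path-consistency, and it joins every two remaining neighbours of each eliminated variable. On a bounded-degree expander with $m$ edges, it therefore produces $\Theta(m^2)$ constraints under every ordering. Many of these may be redundant, however. So we ask *how many constraints a backtrack-free network really needs, if both the constraints and the ordering are chosen optimally*.

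We first answer this for each fixed domain size $d$. The worst case is $\Theta(m)$ for $d=2$ and $\Theta(m^2/\log^2m)$ for $d\ge3$ (Proposition 1 and Theorems 1 and 2). Thus, from three values on, the worst-case output of DPC\* can be reduced by a factor of order $\log^2m$ and by no more.

We then consider individual languages. The *reach* $r$ of a language is the greatest number of connected relations that can be composed without obtaining a universal relation (Definition 4). When variables may be grouped into pairs, or into longer tuples of bounded length, the reach determines the worst-case size of every complete majority-closed language with constants (Theorem 3). The possible orders of growth are exactly
$$m,\quad m^{4/3},\quad m^{3/2},\quad m^{8/5},\quad\ldots,\quad m^{2r/(r+1)},\quad\ldots,\qquad\text{and}\qquad m^2/\log^2m .$$
The hierarchy is also present without grouping: constraints $|x-y|\le1$ on $d\ge3$ consecutive integers have worst-case size $\Theta(m^{2-2/(d-1)})$ (Proposition 2). All our bounds concern networks that retain every solution. They are not bounds on deciding consistency.

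Earlier work treats related measures. Li et al. [16] study redundant constraints in spatial networks, without the requirement of backtrack-freeness. Berkholz, Mengel and Wilhelm [5] classify the languages that have small DNNF circuits, a different representation. The closest analogue is the *contraction hierarchy* for shortest paths [12], in which vertex elimination omits unnecessary shortcuts. White [20] proves lower bounds for all contraction orders in terms of highway dimension. Funke and Storandt [11] analyse random orders, an idea that we use in Theorem 1. We know of no earlier superlinear lower bound for majority-closed networks on bounded domains that holds for every ordering.

Section 2 fixes notation, and Section 3 gives criteria for a constraint to be needed. Sections 4 and 5 prove the upper and lower bounds for fixed domain size. Section 6 classifies languages, Section 7 treats running time, and Section 8 concludes.

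## 2 Preliminaries

This section collects the definitions and three facts about majority operations.

A *binary constraint network* (BCN) $\mathcal N$ has finitely many variables with finite domains, and at most one constraint on each pair of variables. The constrained pairs form its *constraint graph*, and $m$ is their number. **All networks below are consistent.** We write $S$ for the solution set, and $S_u$ and $S_{uv}$ for its projections onto one and two variables. For a binary relation $R$, we write $R(U)$ for the image of $U$. A relation $R\subseteq B\times B'$ is *subdirect* if its projections are $B$ and $B'$.

**Definition 1.** A *backtrack-free form* of $\mathcal N$ consists of an ordering $\prec$ and a network $\mathcal N'$, with constraints of any arity, such that:

- $\mathcal N'$ has the same variables and solutions as $\mathcal N$;
- an assignment to an initial segment of $\prec$ extends to a solution whenever it satisfies the domains and constraints of $\mathcal N'$ within that segment.

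Its *size* is the sum of $(\text{arity}-1)$ over its constraints, which for a BCN is the number of constraints. The least size of a backtrack-free form is $\mathrm{bf}(\mathcal N)$.

In a backtrack-free form, $u$ is a *parent* of $v$ if $u\prec v$ and $u$ occurs in a constraint whose last variable is $v$. The size is at least the number of such pairs.

A *majority operation* $\varphi$ acts on each domain and satisfies $\varphi(a,a,b)=\varphi(a,b,a)=\varphi(b,a,a)=a$. A BCN is *majority-closed* if one such operation, applied coordinatewise, preserves all its constraints. It then preserves $S$ and its projections. On totally ordered domains, the relations closed under the median are the CRC relations, once empty rows and columns are deleted [9, 13].

Let $B$ be closed under $\varphi$. A nonempty $U\subseteq B$ is *absorbing* if $\varphi(a,b,c)\in U$ whenever $a,b,c\in B$ and two of them lie in $U$. Singletons are absorbing. The following arguments are standard (cf. [3, 4, 15]).

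**Lemma 1.**

(i) *If $R\subseteq B\times B'$ is subdirect and closed under $\varphi$, and $U$ is absorbing in $B$, then $R(U)$ is absorbing in $B'$.*

(ii) *Finitely many pairwise intersecting absorbing sets have a common element.*

(iii) *Let $U,U'$ be absorbing, and let $\theta_1,\dots,\theta_p$ be equivalence relations closed under $\varphi$. If each $\theta_i$ has a class meeting both $U$ and $U'$, then so does $\bigcap_i\theta_i$.*

*Proof.* (i) Take preimages of three given elements, two of them in $U$, and apply $\varphi$.

(ii) Use induction on the number of sets. For $i=1,2,3$, choose $a_i$ in all sets except possibly the $i$-th. Then $\varphi(a_1,a_2,a_3)$ lies in all of them.

(iii) Let $(a,b)\in\theta_1\cap\dots\cap\theta_{i-1}$ and $(a',b')\in\theta_i$ both lie in $U\times U'$. The pair $(\varphi(a,a',b'),\varphi(b,a',b'))$ lies in $U\times U'$ and in $\theta_1,\dots,\theta_{i-1}$. Both its entries are $\theta_i$-equivalent to $a'$. ∎

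## 3 Blocking Walks and Necessary Constraints

This section reduces bounds on $\mathrm{bf}$ to statements about walks. Throughout, $\mathcal N$ is a majority-closed BCN.

For a walk $\pi=(w_0,\dots,w_\ell)$ in the constraint graph, put $S_\pi=S_{w_0w_1}\circ\dots\circ S_{w_{\ell-1}w_\ell}$. For $\ell=0$, this is the identity on $S_{w_0}$. The walk *blocks* $(a,b)\in S_{w_0}\times S_{w_\ell}$ if $(a,b)\notin S_\pi$. A closed walk never blocks $(a,a)$, since $a$ extends to a solution. Hence a shortest walk blocking given values of two distinct variables is a simple path.

Part (i) of the next lemma is a version of the known path description of majority-closed constraints (cf. [7, 13]).

**Lemma 2.**

(i) *A partial assignment $\alpha$ with values $\alpha(u)\in S_u$ extends to a solution iff no walk between assigned variables blocks their values.*

(ii) *Let $a\in S_u$ and $b\in S_v$. There are solutions $\sigma,\tau$ with $\sigma(u)=a$ and $\tau(v)=b$ that differ only at variables on walks from $u$ to $v$ blocking $(a,b)$.*

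*Proof.* (i) Necessity is clear. For sufficiency, let $w$ be unassigned. Consider the sets $S_\pi(\alpha(u))\subseteq S_w$, for all assigned $u$ and all walks $\pi$ from $u$ to $w$. They are absorbing by Lemma 1(i). Any two intersect, since otherwise their walks would combine into a blocking walk. By Lemma 1(ii), some element of $S_w$ lies in all of them. Assigning it to $w$ creates no blocking walk. Repeating this gives a total assignment that no edge blocks, which is a solution.

(ii) Suppose $w$ lies on no blocking walk. The sets $S_\pi(a)$ for walks from $u$ to $w$, and $S_\pi(b)$ for walks from $v$ to $w$, intersect pairwise. Let $c\in S_w$ lie in all of them. By (i), one solution has $u=a,w=c$, and another has $v=b,w=c$. Now apply Lemma 1(iii) in $S$. The absorbing sets are $\{\sigma:\sigma(u)=a\}$ and $\{\tau:\tau(v)=b\}$, and the equivalence relations are "agree at $w$", for all such $w$. ∎

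**Corollary 1.** *Fix an ordering, and for each $v$ a set $P(v)$ of earlier variables. Suppose that, for all $\sigma,\tau\in S$ and all $v$, the condition $(\sigma(u),\tau(v))\in S_{uv}$ holds for all $u\prec v$ whenever it holds for all $u\in P(v)$. Then $\mathrm{bf}(\mathcal N)\le\sum_v|P(v)|$.*

*Proof.* Use the domains $S_v$ and the constraints $S_{uv}$ for $u\in P(v)$. Every solution satisfies them. By induction and Lemma 2(i), every assignment to an initial segment that satisfies them extends to a solution of $\mathcal N$. ∎

Our lower bounds rest on the following observation.

**Lemma 3.** *Let $u\prec v$ in a backtrack-free form. Suppose the solutions $\sigma,\tau$ agree on all variables before $v$ other than $u$, and $(\sigma(u),\tau(v))\notin S_{uv}$. Then $u$ is a parent of $v$. If the form is binary, its constraint on $u,v$ rejects $(\sigma(u),\tau(v))$.*

*Proof.* Assign $\sigma$ before $v$, and $\tau(v)$ to $v$. This does not extend to a solution, so it violates a constraint. That constraint contains $v$ because $\sigma$ is a solution, and it contains $u$ because $\tau$ is a solution. ∎

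*Example 1.* With unrestricted domains, DPC\* cannot be improved on any graph $G$. Give each vertex the value $0$, and one value for each oriented simple path through it. Whenever a path $\pi$ steps from $w$ to $w'$, require that $w=\pi$ implies $w'=\pi$. These constraints are closed under the majority operation that returns $0$ on three distinct arguments.

Suppose $u\prec v$ are joined by a path $\pi$ whose inner vertices all follow $v$. Let $\sigma$ equal $\pi$ on this path and $0$ elsewhere, and let $\tau=0$. By Lemma 3, $u$ is a parent of $v$. Such pairs are exactly the edges of the graph produced by elimination [18].

## 4 Removing Redundant Constraints

This section shows that bounded domains allow a saving. The Boolean case follows from the usual analysis of strong components in 2-SAT [2].

**Proposition 1.** *If all domains have at most two values, then $\mathrm{bf}(\mathcal N)\le m$. This bound is attained.*

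*Proof.* Replace each domain by $S_v$ and discard the variables with one value. Rename values so that the all-zero assignment is a solution. Write $u\to v$ if the constraint on $u,v$ forbids $(1,0)$.

The variables of a strong component are equal in every solution. Choose one representative per component, and transfer the constraints between components to the representatives. Order the representatives so that $v$ precedes $u$ whenever $u\to v$. Every locally consistent assignment to an initial segment then extends by zeros.

Put the other variables last, each tied to its representative by an equality. In a component of $j$ variables, these $j-1$ equalities replace at least $j-1$ constraints. Finally, $m$ disjoint equalities need size $m$ by Lemma 3. ∎

**Theorem 1.** *A majority-closed BCN with $m\ge2$ constraints and domains of size at most $d\ge2$ satisfies*
$$\mathrm{bf}(\mathcal N)=O\!\left(m^2\,\frac{\log^2d}{\log^2m}\right).$$

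*Proof.* Discard isolated variables. For all distinct $u,v$ and each $(a,b)\in(S_u\times S_v)\setminus S_{uv}$, fix a shortest blocking walk. It exists by Lemma 2(i), and it is a simple path. Given an ordering, put $u\prec v$ in $P(v)$ if one of these at most $d^2$ paths has all its inner variables after $v$.

We check the hypothesis of Corollary 1. If it fails for $\sigma,\tau,v$, choose $u\prec v$ such that $(\sigma(u),\tau(v))$ has a blocking walk of least length. As $u\notin P(v)$, the fixed path has an inner variable $w\prec v$. Its first part does not block $(\sigma(u),\sigma(w))$. So its second part blocks $(\sigma(w),\tau(v))$, contrary to minimality.

Give each variable $w$ an independent exponential time of rate $\deg w$, and order the variables by time. Put $W=\frac12\log_2m$. Call a path *light* if the degrees of its inner variables sum to at most $W$. At most $2^W$ light paths begin with a given oriented edge. This follows by induction on the remaining budget, since $1+(\delta-1)2^{W-\delta}\le2^W$ for integers $1\le\delta\le W$. Thus at most $2m^{3/2}$ ordered pairs are joined by a light path.

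For any other pair, condition on the time $t$ of $v$. Then $u$ is earlier with probability at most $t\deg u$. Independently, all inner variables of a given path are later with probability at most $e^{-Wt}$. Hence
$$\Pr[u\in P(v)]\le\deg u\,\deg v\int_0^\infty t\min\{1,d^2e^{-Wt}\}\,dt=O\!\left(\deg u\,\deg v\,\frac{\log^2d}{W^2}\right).$$
The degrees sum to $2m$, so the expectation of $\sum_v|P(v)|$ satisfies the stated bound. ∎

## 5 Networks That Are Hard for Every Ordering

This section proves that Theorem 1 is tight for every fixed $d\ge3$. An ordering can make a constraint unnecessary by placing an inner variable of a blocking walk early. We build networks in which doing so also places an endpoint of many other walks early.

### 5.1 Connectors

A *layered digraph* has layers $L_0,\dots,L_\ell$, with arcs only from each layer to the next. Parallel arcs are allowed. The nodes of $L_0$ are *inputs*, those of $L_\ell$ are *outputs*, and the others are *inner*. We assume $|L_0|=|L_\ell|=n$.

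**Definition 2.** Given a set $Z$ of inner nodes, an input–output pair is *$Z$-clear* if it is joined by a directed path and no such path meets $Z$. For integers $c\ge1$ and $1\le s\le n$, the digraph is a *$(c,s,g)$-connector* if:

- it has at most $cn$ inner nodes;
- for all sets $X$ of $s$ inputs, $Y$ of $s$ outputs and $Z$ of at most $cs$ inner nodes, $X\times Y$ contains at least $g$ $Z$-clear pairs.

The *ring* of a connector is built as follows. Replace each input and output by $c$ twins with the same neighbours. Take disjoint sets $X_1,X_2,Y_1,Y_2$ of $cn$ *terminals* each. For $i,j\in\{1,2\}$, insert a copy $Q_{ij}$ of the digraph with inputs $X_i$, outputs $Y_j$, and its own inner nodes.

Let $X_2,Y_2,X_1,Y_1$ be the *hosts* of $Q_{11},Q_{21},Q_{22},Q_{12}$, respectively. No copy contains its host. Match the inner nodes of each copy injectively to terminals of its host. A *bundle* consists of a terminal together with its partner, if it has one.

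Given an ordering of the bundles, call an input–output pair *exposed* if it is joined by a directed path, and all inner nodes of all such paths lie in bundles after those of both endpoints.

**Lemma 4.** *Every ordering of the bundles has at least $g$ exposed pairs.*

*Proof.* Take the shortest initial segment containing at least $cs$ terminals from each of the four sets. One set contributes exactly $cs$ terminals. The copy that it hosts therefore has at most $cs$ inner nodes in the segment; call this set $Z$. The segment also contains $s$ inputs and $s$ outputs of that copy, no two of which are twins. Their $Z$-clear pairs are exposed. ∎

To construct connectors we use a form of the expander mixing lemma. Suppose the arcs between each two consecutive layers form a biregular graph. Give each layer the uniform probability measure. Let $\lambda_i\le1$ be the $L^2$ norm, on functions of mean zero, of the operator from $L_{i-1}$ to $L_i$ that averages over incoming arcs. Put $\alpha_i=\lambda_1\cdots\lambda_i$ and $\beta_i=\lambda_{i+1}\cdots\lambda_\ell$. Let $\Pi$ be the total number of input–output paths.

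**Lemma 5.** *Let $X\subseteq L_0$ and $Y\subseteq L_\ell$ have density $\mu$, and let $Z\subseteq L_i$ have density $\zeta$. The number of paths from $X$ to $Y$ through $Z$ is $\mu^2\Pi(\zeta+\eta)$, where*
$$|\eta|\le(\alpha_i+\beta_i)\sqrt{\zeta/\mu}+\alpha_\ell/\mu .$$

*Proof.* A uniformly random path visits a uniformly random $z\in L_i$. Given $z$, its two ends are independent. Write $\mu(1+f(z))$ and $\mu(1+f'(z))$ for the conditional probabilities that they lie in $X$ and in $Y$. Averaging over outgoing arcs is the adjoint of averaging over incoming arcs, so $\|f\|_2\le\alpha_i/\sqrt\mu$ and $\|f'\|_2\le\beta_i/\sqrt\mu$. Expand $\mathbb E[1_Z(1+f)(1+f')]$ and apply Cauchy–Schwarz. ∎

### 5.2 The Lower Bound for Three Values

A *butterfly* of width $2^j$ has $j+1$ layers, each a copy of $\{0,1\}^j$. Its $i$-th step either keeps or flips the $i$-th bit, so each input–output pair has exactly one path. It has too few terminals to host its inner nodes, so we widen both ends with expanders.

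We use the following theorem of Marcus, Spielman and Srivastava [17]. For $a,b\ge3$, the graph $K_{a,b}$ has an infinite sequence of successive 2-lifts whose bipartite adjacency matrices have second singular value at most $\sqrt{a-1}+\sqrt{b-1}$. Take $q=2^{20}$ and $(a,b)=(2q,q)$. For every power of two $w\ge q$, we obtain a simple biregular graph from $2w$ nodes to $w$ nodes, with out-degree $q$ and $\lambda\le2^{-9}$.

**Lemma 6.** *For every sufficiently large $N=2^p$, there is a $(4,s,s^2/4)$-connector with $s=N/32$ and $O(N\log N)$ arcs.*

*Proof.* Put $h=\lceil\log_2p\rceil$, $n=2^hN$ and $F=q^h$. Note that $F$ is polylogarithmic in $N$.

A *funnel* has layers of sizes $n,n/2,\dots,N$, joined by the graphs above. The larger side of each graph is identified with its layer by a random bijection. The connector consists of a funnel, then $F^2$ disjoint butterflies of width $N/F^2$ side by side, then a reversed funnel. The narrow ends of the funnels are identified with the $N$ butterfly inputs and the $N$ butterfly outputs by random bijections. All bijections are uniform and independent.

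There are at most $2n+pN\le4n$ inner nodes and $O(n)$ arcs. The number of input–output paths is $\Pi=F^2(N/F^2)^2(nF/N)^2=n^2$. Let $X,Y,Z$ be as in Definition 2, and put $\mu=s/n=2^{-h-5}$.

*Few paths meet $Z$.* Consider an inner layer, and let $j$ be the minimum of $h$ and its distances from the two ends. The layer has size $n/2^j$, so $\zeta/\mu\le4\cdot2^j$. Also $\alpha_i,\beta_i\le2^{-9j}$ and $\alpha_\ell\le2^{-18h}$. Lemma 5 gives $|\eta|\le4\cdot2^{-8j}+2^{5-17h}$. Each $j<h$ occurs twice, and there are $O(p)$ layers. The densities $\zeta$ sum to at most $4s/N=1/8$. So, for every choice of the bijections, the number of paths from $X$ to $Y$ meeting $Z$ is at most
$$s^2\left(\tfrac18+\tfrac8{255}+o(1)\right)<s^2/4.\tag{1}$$

*Many pairs are joined.* We use the four-cycle criterion for quasirandomness [6]. The $F$ funnel paths at an input or output give a list of $F$ butterflies. An input and an output are joined iff their lists share a butterfly.

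Fix distinct inputs $x,x'$. In a funnel step, two given distinct nodes acquire a common successor with probability at most $2q^2/(N-1)$. By a union bound, the $2F$ paths from $x,x'$ reach distinct nodes of the narrow end, except with probability $N^{-1+o(1)}$. The final bijection then samples $2F$ butterfly inputs without replacement. Hence the two lists are within total variation distance $N^{-1+o(1)}$ of independent uniform elements of $[F^2]^F$. The same holds, independently, for distinct outputs $y,y'$.

Let $K(x,y)=\mathbf 1[x,y\text{ are not joined}]-1/e$, and first suppose that the four lists are independent and uniform. Let $I,I'$ be the sets of entries for $x,x'$, and put $\xi=2F-|I\cup I'|$. Then $\mathbb E\xi\le\binom{2F}2/F^2\le2$, and both $|I|$ and $|I'|$ lie between $F-\xi$ and $F$. A uniform list avoids a set of size $t\le2F$ with probability $(1-t/F^2)^F=e^{-t/F}+O(1/F)$. It follows that
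$$\kappa:=\mathbb E[K(x,y)K(x',y)\mid I,I']=O((1+\xi)/F).$$
As $|\kappa|\le1$, we obtain
$$\mathbb E[K(x,y)K(x',y)K(x,y')K(x',y')]=\mathbb E\kappa^2=O(1/F).$$

The total variation error is $o(1/F)$, and so is the fraction of quadruples with $x=x'$ or $y=y'$. For the actual construction we therefore have $\mathbb E\operatorname{tr}((KK^{\mathsf T})^2)=O(n^4/F)$. Fix bijections for which the spectral norm of $K$ is $O(nF^{-1/4})$. Then, simultaneously for all $X,Y$,
$$\Big|\sum_{X\times Y}K(x,y)\Big|=O(snF^{-1/4})=O(2^{-4h}s^2).$$
So $(1-1/e-o(1))s^2>s^2/2$ pairs of $X\times Y$ are joined. By (1), at least $s^2/4$ of them are $Z$-clear. ∎

**Theorem 2.** *For all sufficiently large $m$, there is a CRC network $\mathcal N$ with at most $m$ constraints and at most three values per variable such that $\mathrm{bf}(\mathcal N)=\Omega(m^2/\log^2m)$.*

*Proof.* Take the ring of the connector in Lemma 6. Give each node a bit, and require $z\le z'$ on every arc $z\to z'$. The variables of $\mathcal N$ are the bundles, with the following ordered domains:

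- an input and its partner take the values $(1,0)<(0,0)<(0,1)$;
- an output and its partner take the values $(0,1)<(1,1)<(1,0)$;
- a terminal without a partner takes the values $0<1$.

Each bit is a monotone or antitone function on its chain. So the median acts on bits as the Boolean majority, and the constraints are CRC. There are $O(N\log N)$ of them.

Fix a backtrack-free form and an exposed pair $(x,y)$, lying in $Q_{ij}$. Let $i',j'$ be the other indices. Define $\sigma$ as follows:

- $x$ and all outputs are $1$, and the other inputs are $0$;
- an inner node of $Q_{ij}$ is $1$ iff it is reachable from $x$;
- the inner nodes of $Q_{ij'}$ are $1$, and those of $Q_{i'j}$ are $0$;
- the inner nodes of $Q_{i'j'}$ are $0$ if its host consists of inputs, and $1$ otherwise.

Obtain $\tau$ from $\sigma$ by changing every node on a path from $x$ to $y$ to $0$.

Clearly $\sigma$ satisfies all arcs. So does $\tau$, because any predecessor of a changed node that is $1$ under $\sigma$ is reachable from $x$, and is therefore changed too. The domains require only that the partner of $x$ be $0$ under $\sigma$, and that the partner of $y$ be $1$ under $\tau$. The former lies in $Q_{i'j}$ or $Q_{i'j'}$, and the latter in $Q_{ij'}$ or $Q_{i'j'}$, so both requirements hold.

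Thus $\sigma$ and $\tau$ are solutions, while no solution has $x=1$ and $y=0$. Since the pair is exposed, Lemma 3 makes the earlier of its two bundles a parent of the later one. Each bundle has only one terminal, so Lemma 4 gives size at least $s^2/4=\Omega(N^2)$. Take $N$ as large as $m$ permits. ∎

## 6 The Reach of a Constraint Language

This section determines how the size depends on the language.

Let $\Gamma$ be a majority-closed set of binary relations on a finite set $D$ with $|D|\ge2$. We assume that $\Gamma$ is *complete with constants*: it contains equality, every $\{(a,a)\}$, and every binary relation definable from its members by conjunction and existential quantification. Every majority-closed language on $D$ lies in such a language. In a network over $\Gamma$, the constraints belong to $\Gamma$ and the domains are projections of its members.

**Definition 3.** A *$k$-bundled network* over $\Gamma$ is obtained from a network over $\Gamma$, whose variables we call *cells*, by partitioning the cells into bundles of size at most $k$. Each bundle becomes one variable, whose values are the tuples satisfying the constraints within it. All constraints between two bundles become one constraint. Let $f_{\Gamma,k}(m)$ be the maximum of $\mathrm{bf}$ over such networks with at most $m$ constraints.

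A bundled network is again a majority-closed BCN. The case $k=1$ gives the ordinary networks over $\Gamma$.

**Definition 4.** A *chain* of length $\ell\ge1$ is a sequence of nonempty subdirect relations $R_i\subseteq B_{i-1}\times B_i$ in $\Gamma$, for $1\le i\le\ell$. It is *connected* if each $R_i$ is connected as a bipartite graph. It is *universal* if $R_1\circ\dots\circ R_\ell=B_0\times B_\ell$. The *reach* of $\Gamma$ is the supremum of the lengths of its connected non-universal chains, or $0$ if there are none.

**Theorem 3.** *Let $\Gamma$ be majority-closed and complete with constants, with reach $r$. For every fixed $k\ge2$,*
$$f_{\Gamma,k}(m)=\begin{cases}\Theta(m)&\text{if }r\le1,\\ \Theta(m^{2r/(r+1)})&\text{if }2\le r<\infty,\\ \Theta(m^2/\log^2m)&\text{if }r=\infty.\end{cases}$$
*The upper bounds also hold for $k=1$. The implied constants depend on $\Gamma$ and $k$.*

The condition $k\ge2$ cannot simply be dropped. The language of all binary Boolean relations contains $\le$, so its reach is infinite, but Proposition 1 applies to it when $k=1$.

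### 6.1 Upper Bounds

For a subdirect $R\subseteq B\times B'$, let $\overline R$ consist of the pairs in $B\times B'$ whose entries lie in the same component of the bipartite graph $R$. The next lemma lets us shorten any blocking walk that exceeds the reach.

**Lemma 7.** *Let $R_1,\dots,R_\ell$ be a chain with $\ell>r$, and let $(a,b)\in B_0\times B_\ell$ lie outside its composition. For some $i$, the pair remains outside the composition when $R_i$ is replaced by $\overline{R_i}$.*

*Proof.* Suppose not. Let $T$ be the set of sequences $(c_0,\dots,c_\ell)$ with $(c_{i-1},c_i)\in R_i$ for all $i$. Every pair in $R_i$ extends to such a sequence. Let $\gamma_i$ relate two sequences if their $i$-th pairs lie in the same component of $R_i$. This equivalence is definable using a power of $R_i\circ R_i^{-1}$, so it is closed under $\varphi$.

By assumption, each $\gamma_i$ has a class meeting both of the absorbing sets $\{c_0=a\}$ and $\{c_\ell=b\}$. By Lemma 1(iii), some class $C$ of $\bigcap_i\gamma_i$ meets both. With constants, $C$ is definable over $\Gamma$. So its projections $R'_i\subseteq R_i$ onto consecutive coordinates form a chain, and $(a,b)$ shows that this chain is not universal.

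We show that each $R'_i$ is connected. Given $\rho,\rho'\in C$, there are $\rho=\rho_0,\dots,\rho_t=\rho'$ in $T$ whose $i$-th pairs consecutively share a left entry or a right entry. The sequences $\varphi(\rho,\rho',\rho_j)$ have the same property and also run from $\rho$ to $\rho'$. They lie in $C$, since each is equivalent to $\varphi(\rho,\rho,\rho_j)=\rho$.

We have found a connected non-universal chain of length $\ell>r$, a contradiction. ∎

*Proof of the upper bounds in Theorem 3.* For $r=\infty$, apply Theorem 1 with $d=|D|^k$. Otherwise replace $r$ by $\max\{r,1\}$. We separate high and low degrees, as Alon, Yuster and Zwick do for cycle detection [1]. Here degrees must be measured for pieces of information that many cells may share.

Discard isolated bundles. The network of cells then has $O(m)$ cells and constraints. For a cell $x$ and an equivalence relation $E\in\Gamma$ on $S_x$, call
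$$\{(\sigma,\tau)\in S^2:(\sigma(x),\tau(x))\in E\}$$
a *feature*. Different cells may give the same feature. A cell *determines* a feature $\theta$ if any two solutions agreeing at that cell are $\theta$-equivalent. Each cell determines $O(1)$ features.

A constraint between cells *holds* a feature if one of its two cells determines it. Two features are *adjacent* if some constraint holds both. The *load* of a feature is the number of constraints holding it. The loads sum to $O(m)$, and a feature of load $t$ has $O(t)$ adjacent features.

Put $\Delta=m^{1/(r+1)}$. For each feature of load greater than $\Delta$, choose a bundle with a cell determining it. Place these $O(m/\Delta)$ bundles first, and for each of them let $P(v)$ contain all earlier bundles. Order the remaining bundles arbitrarily.

For a remaining bundle $v$, call a feature *known* if a cell in an earlier bundle determines it. Unknown features have load at most $\Delta$. A *route to $v$* is a sequence $\theta_0,\dots,\theta_\ell$ of consecutively adjacent features, with $\ell\ge0$, such that $\theta_0$ is known and a cell of $v$ determines $\theta_\ell$. For each route with $\ell\le r$ and $\theta_1,\dots,\theta_\ell$ unknown, put in $P(v)$ one earlier bundle with a cell determining $\theta_0$.

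*Size.* Routes with $\ell=0$ contribute $O(1)$ per bundle. For $\ell\ge1$, a given feature can serve as the unknown $\theta_\ell$ for only one $v$, since it is known afterwards. If its load is $t$, counting backwards gives $O(t\Delta^{\ell-1})$ routes. Hence
$$\sum_v|P(v)|=O(m^2/\Delta^2+m\Delta^{r-1})=O(m^{2r/(r+1)}).$$

*Correctness.* Suppose $(\sigma(u),\tau(v))\notin S_{uv}$ for some $u\prec v$. By Lemma 2(i) for the network of cells, a walk from a cell $x$ of $u$ to a cell $y$ of $v$ blocks $(\sigma(x),\tau(y))$. The features "agree at $z$", for the cells $z$ of this walk, form a route with
$$(\sigma,\tau)\notin\theta_0\circ\dots\circ\theta_\ell.\tag{2}$$
Take a shortest route to $v$ satisfying (2). Features are reflexive, so every suffix also satisfies (2). Hence $\theta_1,\dots,\theta_\ell$ are unknown.

Suppose $\ell>r$. Let $\theta_i$ be given by $(x_i,E_i)$, and put $R_i=E_{i-1}\circ S_{x_{i-1}x_i}\circ E_i\in\Gamma$. These relations form a chain. For solutions $\rho,\rho'$, the pair $(\rho(x_{i-1}),\rho'(x_i))$ lies in $R_i$ iff $(\rho,\rho')\in\theta_{i-1}\circ\theta_i$. It lies in $\overline{R_i}$ iff $(\rho,\rho')$ lies in the join $\theta_{i-1}\vee\theta_i$.

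By Lemma 7, we can replace some two consecutive features by their join and preserve (2). The join is a feature, given by a power of $R_i\circ R_i^{-1}$. Every cell determining either of the two features determines their join. So the result is a shorter route, a contradiction.

Thus $\ell\le r$, and a cell of some $u'\in P(v)$ determines $\theta_0$. A solution agreeing with $\sigma$ on $u'$ and with $\tau$ on $v$ would give $(\sigma,\tau)\in\theta_0\circ\theta_\ell$, contrary to (2). Therefore $(\sigma(u'),\tau(v))\notin S_{u'v}$, and Corollary 1 applies. ∎

### 6.2 Lower Bounds

For finite reach we need connectors of prescribed depth.

**Lemma 8.** *Fix $r\ge2$. For every sufficiently large prime $N$, there is an $(r,s,\Omega(N^2))$-connector, for some $s$, with layers $L_0,\dots,L_r$ and $O(N^{1+1/r})$ arcs.*

*Proof.* Put
$$\mu_0=\frac1{2r\cdot r!},\qquad\delta=\frac{\mu_0^2}8,\qquad s=\lfloor\mu_0N\rfloor,\qquad q=\left\lfloor\frac{(\delta N)^{1/r}}{3r}\right\rfloor.$$
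Choose independent uniform elements $a_{ij}\in\mathbb Z_N$ for $i\le r$ and $j\le q$. Every layer is a copy of $\mathbb Z_N$, and step $i$ has the arcs $z\to z+a_{ij}$.

Here $\lambda_i$ is the maximum of $|q^{-1}\sum_j\chi(a_{ij})|$ over the nontrivial characters $\chi$. By Hoeffding's inequality and a union bound, all $\lambda_i$ are $O(\sqrt{(\log N)/q})=o(1)$ with probability $1-o(1)$.

Call $(j_1,\dots,j_r)$ *generic* if $a_{1j_1}+\dots+a_{rj_r}$ differs in value from every other formal integer combination of the $a_{ij}$ whose absolute coefficients sum to at most $r$. There are at most $(2rq+1)^r\le\delta N$ such combinations, and each coincidence has probability $1/N$. By Markov's inequality, with probability at least $1/2$, at most $2\delta q^r$ index sequences are not generic. Fix a choice with both properties.

Put $\Phi=s^2q^r/N=\Theta(N^2)$, and let $X,Y,Z$ be as in Definition 2. Lemma 5 gives (a) and (c) below, and the choice of $\delta$ gives (b).

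(a) There are $(1+o(1))\Phi$ paths from $X$ to $Y$.

(b) At most $2\delta Nq^r=(\frac14+o(1))\Phi$ of them have a non-generic index sequence.

(c) At most $(\frac1{2\cdot r!}+o(1))\Phi$ of them meet $Z$.

A path with a generic index sequence is the only path between its ends. So there are at least $(\frac12-o(1))\Phi$ $Z$-clear pairs. ∎

*Proof of the lower bounds in Theorem 3.* For $r\le1$, use $m$ disjoint equalities.

Let $2\le r<\infty$. Take a connected chain $R_1,\dots,R_r$ and a pair $(a,b)\in B_0\times B_r$ outside its composition. In the ring of the connector of Lemma 8, make each node of layer $i$ a cell with domain $B_i$, and put $R_i$ on every arc of step $i$. The bundles of the ring give a 2-bundled network with $O(N^{1+1/r})$ constraints.

Every pair in $R_i$ extends to a solution that is constant on each layer. So $S_{zz'}=R_i$ on every arc $z\to z'$ of step $i$. Any walk among the cells, whether or not it follows the direction of the arcs, therefore gives a connected chain. By the definition of reach, no walk of length greater than $r$ blocks anything. Hence the walks from an input $x$ to an output $y$ that block $(a,b)$ are exactly the directed paths.

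If $(x,y)$ is exposed, Lemma 2(ii) gives solutions with $\sigma(x)=a$ and $\tau(y)=b$ that differ only on these paths. Lemma 3 then makes one of the two bundles a parent of the other. By Lemma 4, the size is $\Omega(N^2)$. Choose a prime $N=\Theta(m^{r/(r+1)})$.

Finally let $r=\infty$. Take a connected non-universal chain of length greater than $4^{|D|}$, and an element of $B_0$ whose image is not all of $B_\ell$. Its successive images $U_i\subset B_i$ are nonempty and proper. For some $i<j$ we have $(B_i,U_i)=(B_j,U_j)$; call this pair $(B,U)$.

Let $E\in\Gamma$ be a power of $R_{i+1}\circ\dots\circ R_j$ with $E\circ E=E$. It is transitive and subdirect on $B$, and $E(U)=U$. It is also connected, since two elements with a common successor under the first factor have a common successor under $E$. So some $(c,c')\in E$ has $c\notin U$ and $c'\in U$.

Follow $E$ backwards from $c$, and forwards from $c'$, until an element repeats. This gives $e_0\notin U$ and $e_1\in U$ with
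$$(e_0,e_0),\ (e_0,e_1),\ (e_1,e_1)\in E,\qquad(e_1,e_0)\notin E.$$
Put $E$ on every arc of the ring used in Theorem 2, and give each cell the domain $B$. Reading $e_0,e_1$ for $0,1$, the assignments $\sigma,\tau$ of that proof are solutions. By transitivity, no solution has $x=e_1$ and $y=e_0$. Lemmas 3 and 4 give size $\Omega(m^2/\log^2m)$ as before. ∎

### 6.3 Distance Constraints

Every reach $r\ge1$ occurs for a CRC language, and these languages need no bundling. Let $\Lambda_r$ be the language on $\{0,\dots,r+1\}$ consisting of the relations
$$\{(a,b)\in I\times J:|a-b|\le t\},$$
where $I,J$ are intervals and $t\ge0$ is an integer.

**Proposition 2.** *For $r\ge1$, the language $\Lambda_r$ is median-closed, complete with constants, and has reach $r$. Moreover, $f_{\Lambda_r,1}(m)=\Theta(m^{2r/(r+1)})$, and the constraint $|x-y|\le1$ alone gives the lower bound.*

*Proof.* The median preserves these relations, because it is monotone and commutes with translations.

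In a chain with parameters $t_i$, subdirectness implies that corresponding endpoints of the intervals $B_{i-1},B_i$ differ by at most $t_i$. By induction, the image of $a$ after $i$ steps is $B_i\cap[a-t,a+t]$, where $t=t_1+\dots+t_i$. Any nonempty composition can be trimmed to a chain, so $\Lambda_r$ is closed under composition. It is also closed under inverse, intersection and restriction to projections. With $u,v$ first in the ordering, DPC\* computes $S_{uv}$ by these operations, since its output is backtrack-free [14]. So $\Lambda_r$ is complete, and it clearly contains the constants.

A connected relation with $t_i=0$ is a single pair, which makes its chain universal. If all $t_i\ge1$, a chain of length greater than $r$ is universal. The chain of $r$ copies of $|a-b|\le1$ is connected and not universal. So the reach is $r$, and Theorem 3 gives the upper bound.

For $r=1$, disjoint constraints give the lower bound. For $r\ge2$, use the elements $a_{ij}$ of Lemma 8. Take one variable for each $z\in\mathbb Z_N$, and put the constraint $|x-y|\le1$ between $z$ and each $z+a_{ij}\ne z$. Every allowed pair on an edge extends to a solution, so a walk blocks $(0,r+1)$ iff its length is at most $r$. If $v-u$ is the sum given by a generic index sequence, the blocking walks from $u$ to $v$ are therefore the $r!$ rearrangements of its steps.

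Let $T$ consist of the first $s$ variables of any ordering. Apply (a) and (b) with $X=Y=T$. Apply (c), with a copy of $T$ in every inner layer, to each of the $r!$ orders of the steps. This leaves at least $(1-\frac14-\frac12-o(1))\Phi$ ordered pairs of distinct variables of $T$ that have blocking walks, all of whose inner variables lie outside $T$. Lemmas 2(ii) and 3 give size $\Omega(N^2)$, while $m=O(N^{1+1/r})$. ∎

## 7 Running Time

On $n$ variables with bounded domains, DPC\* takes $O(n^3)$ time. This section shows that any faster algorithm for its task also detects triangles, even if it chooses its own ordering.

**Proposition 3.** *There is a fixed majority-closed language on eight values with the following property. If some binary backtrack-free form of every consistent $n$-variable network over it can be computed in time $T(n)$, then triangles in $n$-vertex graphs can be detected in time $O(T(n)+n^2)$.*

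*Proof.* Give each vertex $v$ of a graph $G$ a value $(a_v,b_v,c_v)\in\{0,1\}^3$. For every ordered pair $(u,v)$ of adjacent vertices, require $a_u\le b_v$ and $b_u\le c_v$. This network is consistent and closed under the coordinatewise majority.

Compute a binary backtrack-free form. We claim that $G$ has a triangle iff, for some edge $uw$ with $u\prec w$, the form has a constraint on $u,w$ rejecting $u=(1,0,1)$, $w=(0,1,0)$. Write $G(u)$ for the neighbourhood of $u$.

If $uw$ lies in no triangle, this pair extends to a solution. Set $a=1$ only at $u$, set $b=1$ exactly on $G(u)$, and set $c=0$ only at $w$.

If $G$ has a triangle, choose one, $u\prec w\prec v$, with $v$ as early as possible. Then all common neighbours of $u,w$ follow $w$. Let $\sigma$ have $a=1$ only at $u$, $b=1$ exactly on $G(u)$, and $c=1$ everywhere. Let $\tau$ have $a=0$ everywhere, $b=1$ exactly on $G(u)\setminus G(w)$, and $c=0$ only at $w$. These solutions differ only at $u$, $w$ and their common neighbours. No solution has $a_u=1$ and $c_w=0$. By Lemma 3, the pair is rejected. ∎

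By the reduction of Vassilevska Williams and Williams [19], a combinatorial $O(n^{3-\varepsilon})$ algorithm for this task would give a truly subcubic combinatorial algorithm for Boolean matrix multiplication.

## 8 Conclusion

We have determined how far the worst-case output size of DPC\* can be reduced. With unrestricted domains, every constraint that it produces may be needed. With a fixed domain size of at least three, the optimal worst-case size is $\Theta(m^2/\log^2m)$, even for CRC constraints. For complete majority-closed languages with constants, and with variables that may be pairs, a polynomial saving is possible exactly when the reach is finite, and the reach gives the exponent. Two questions remain open: the classification of all languages without bundling, and whether Theorem 1 is tight when $d$ grows with $m$.

## References

1. Alon, N., Yuster, R., Zwick, U.: Finding and counting given length cycles. Algorithmica 17 (1997)
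2. Aspvall, B., Plass, M.F., Tarjan, R.E.: A linear-time algorithm for testing the truth of certain quantified Boolean formulas. Inf. Process. Lett. 8 (1979)
3. Baker, K.A., Pixley, A.F.: Polynomial interpolation and the Chinese remainder theorem for algebraic systems. Math. Z. 143 (1975)
4. Barto, L., Kozik, M.: Constraint satisfaction problems solvable by local consistency methods. J. ACM 61 (2014)
5. Berkholz, C., Mengel, S., Wilhelm, H.: A characterization of efficiently compilable constraint languages. In: STACS (2024). arXiv:2311.10040
6. Chung, F.R.K., Graham, R.L., Wilson, R.M.: Quasi-random graphs. Combinatorica 9 (1989)
7. Dalmau, V., Krokhin, A.: Majority constraints have bounded pathwidth duality. Eur. J. Comb. 29 (2008)
8. Dechter, R., Pearl, J.: Network-based heuristics for constraint-satisfaction problems. Artif. Intell. 34 (1987)
9. Deville, Y., Barette, O., Van Hentenryck, P.: Constraint satisfaction over connected row-convex constraints. Artif. Intell. 109 (1999)
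10. Freuder, E.C.: A sufficient condition for backtrack-free search. J. ACM 29 (1982)
11. Funke, S., Storandt, S.: Provable efficiency of contraction hierarchies with randomized preprocessing. In: ISAAC (2015)
12. Geisberger, R., Sanders, P., Schultes, D., Vetter, C.: Exact routing in large road networks using contraction hierarchies. Transp. Sci. 46 (2012)
13. Jeavons, P., Cohen, D., Cooper, M.C.: Constraints, consistency and closure. Artif. Intell. 101 (1998)
14. Kong, S., Li, S., Sioutis, M.: Exploring directional path-consistency for solving constraint networks. Comput. J. 61 (2018). arXiv:1708.05522
15. Kozik, M.: Weak consistency notions for all the CSPs of bounded width. In: LICS (2016). arXiv:1605.00565
16. Li, S., Long, Z., Liu, W., Duckham, M., Both, A.: On redundant topological constraints. Artif. Intell. 225 (2015)
17. Marcus, A.W., Spielman, D.A., Srivastava, N.: Interlacing families I: Bipartite Ramanujan graphs of all degrees. Ann. Math. 182 (2015)
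18. Rose, D.J., Tarjan, R.E., Lueker, G.S.: Algorithmic aspects of vertex elimination on graphs. SIAM J. Comput. 5 (1976)
19. Vassilevska Williams, V., Williams, R.R.: Subcubic equivalences between path, matrix, and triangle problems. J. ACM 65 (2018)
20. White, C.: Lower bounds in the preprocessing and query phases of routing algorithms. In: ESA (2015). arXiv:1501.04262
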